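\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\dett}{\det\nolimits_2}

\title{A Sum Rule for the Dynamical Regimes of Coupled Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model with the exact empirical score first selects a class of data and later collapses onto one training point. Albrychiewicz, Franco Valiente and Chen located both transitions for two modalities noised by coupled Ornstein--Uhlenbeck processes, using the random energy model for the collapse. We give a short and complete proof of their conditions. The collapse transition follows from one exact identity, which is the sum of two first moments, and from the variance of a $\chi^2$ variable. The proof needs no large deviation estimate, truncation or diagonalization of the coupling. It treats symmetric and anisotropic couplings together, holds for arbitrary class means, and gives an explicit error bound in every dimension. The same argument yields the single mode and conditional collapse conditions, and hence the synchronization gap.
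\end{abstract}

\section{Introduction}

Diffusion models generate data by reversing a noising process \cite{SD,Song}. Biroli, Bonnaire, de Bortoli and M\'ezard \cite{BBBM} found that, in high dimension and with the exact empirical score, the reverse process passes through three regimes. In regime I it is essentially noise. At the \emph{speciation time} $t_S$ it enters regime II, where it belongs to a class but to no particular example. At the \emph{collapse time} $t_C$ it enters regime III, where a single training point attracts it.

Albrychiewicz, Franco Valiente and Chen \cite{AFC} extended this picture to two coupled modalities, each of dimension $d$. Their main result is the pair of conditions
\begin{equation}\label{eq:main}
\kappa(t_S)=1,\qquad \alpha=\frac14\log\frac{\dett C(t_C)}{\dett Q(t_C)},
\end{equation}
evaluated for a symmetric and an anisotropic coupling. Here $\kappa$ is a signal to noise ratio and $e^{2d\alpha}$ is the number $n$ of training points. The matrices $C$ and $Q$ are the covariances of a noised class and of the noise, and $\dett$ is the determinant in the two modality indices. The first condition comes from a short fixed point calculation. The difficulty lies in the second, which \cite{AFC} derives from the random energy model (REM) \cite{Derrida}. That derivation computes a cumulant generating function, applies the G\"artner--Ellis theorem, replaces the density of states by its typical value, and solves for the freezing point.

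Related analyses also rely on the REM. George, Veiga and Macris \cite{GVM} use it for data on manifolds. Lu and Tang \cite{LT} use it for diagonal drifts, and treat non-reversible drifts by the heuristic volume argument of \cite{BBBM}. Closest to us, Hunt, Kamb and Ganguli \cite{HKG} obtain for general data and observation channels that the posterior entropy is asymptotically $(\log n-I)_+$, where $I$ is a mutual information. They note that Fano's inequality gives one direction, and they locate the transition by REM methods.

A second route goes through information theory, since a training set is a random code for the noising channel (see \cite{MM} for the link with the REM). One then combines three results: the coding theorem \cite{Shannon}, its strong converse \cite{Wolfowitz}, and soft covering \cite{HV,Cuff}. The last is usually proved by truncating a likelihood ratio and bounding a variance, as is its importance sampling counterpart \cite{CD}.

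In \S\ref{sec:theory} we replace both routes by a single identity, the sum rule \eqref{eq:sumrule}, whose proof takes three lines. Its two ingredients are known. The first is the conditional mean of the partition function given one planted term. Yassaee, Aref and Gohari \cite{YAG} used it for decoding, and Hou and Kramer \cite{HK} used it for soft covering in relative entropy. The second is the reciprocal moment under a size biased law, familiar from strong converses and from Lyons, Pemantle and Peres \cite{LPP}. Separating the planted term is also the first step in \cite{BBBM}. Our contribution is to add the two moments. The result has a nonnegative integrand, and it controls both the posterior weights and the distance between the empirical and population laws. The only estimate then needed from the model is the variance of a $\chi^2$ variable. For speciation we claim no simplification, and we give the reduction of \cite{AFC} in full to keep the paper self-contained.

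In \S\ref{sec:sym} and \S\ref{sec:aniso} we substitute the two couplings and obtain the explicit formulas, including the synchronization gap. We also point out where auxiliary statements of \cite{AFC} need correction. Appendix~\ref{app:rem} is not used in the main text. It shows that the sum rule gives the REM free energy at every temperature, so our $t_C$ is also the condensation time in the sense of \cite{AFC}.

\section{Theoretical Framework}\label{sec:theory}

The two modalities $Z(t)=(X(t),Y(t))\in\R^{2d}$ evolve by
\begin{equation}
dZ(t)=MZ(t)\,dt+\sigma_W\,dW(t),\qquad \sigma_W>0 .
\end{equation}
The relaxation matrix $M$ is a real $2\times2$ matrix tensored with $I_d$, and its eigenvalues have negative real parts. The covariances below have the same block form, and $\dett$ denotes the determinant of the $2\times2$ factor. The training points $z_1,\dots,z_n$ are independent samples from
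\[
P_0=\tfrac12\N(\mu(0),\Sigma_0)+\tfrac12\N(-\mu(0),\Sigma_0),\qquad
\Sigma_0=\operatorname{diag}(\sigma_x^2,\sigma_y^2)\otimes I_d\succ0 .
\]
Put
\[
\mu(t)=e^{Mt}\mu(0),\qquad S(t)=e^{Mt}\Sigma_0e^{M^\top t},\qquad
Q(t)=\sigma_W^2\int_0^te^{Ms}e^{M^\top s}\,ds,
\]
and $C(t)=S(t)+Q(t)$. Given $Z(0)=z$, the law of $Z(t)$ is $\N(e^{Mt}z,Q(t))$. The noised population and empirical densities are therefore
\[
P_t=\tfrac12\N(\mu(t),C(t))+\tfrac12\N(-\mu(t),C(t)),\qquad
p_t^{(n)}=\frac1n\sum_{i=1}^n\N(e^{Mt}z_i,Q(t)).
\]

Following \cite{AFC}, speciation is the appearance of additional fixed points of the reverse drift $b_t(z)=-Mz+\sigma_W^2\nabla\log P_t(z)$. Define
\begin{equation}\label{eq:kappa}
B(t)=M+\sigma_W^2C(t)^{-1},\qquad v(t)=C(t)^{-1}\mu(t),\qquad
\kappa(t)=\sigma_W^2\,v^\top B^{-1}v,
\end{equation}
where, as in \cite{AFC}, the last definition requires $B(t)$ to be invertible.

Collapse is described in \cite{AFC} in two ways: $p_t^{(n)}$ separates from $P_t$, and the posterior weights
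\[
w_i=\frac{\N(Z;e^{Mt}z_i,Q(t))}{\sum_j\N(Z;e^{Mt}z_j,Q(t))}
\]
localize on one index. We prove both. The exact empirical sampler is the time reversal of the forward process \cite{Anderson}, so its position at time $t$ is a noised training point. By symmetry we give that point the index $1$, and we evaluate the weights at $Z\sim\N(e^{Mt}z_1,Q(t))$. We write $\TV(p,P)=\frac12\int|p-P|$ and
\[
\alpha_*(t)=\frac14\log\frac{\dett C(t)}{\dett Q(t)} .
\]
Limits of random variables are in probability.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] \emph{Speciation.} Let $B(t)$ be invertible. If $\kappa(t)\le1$, the only zero of $b_t$ is $0$. If $\kappa(t)>1$, there are exactly two more, $\pm z_*$. They are stable if $B(t)$ is symmetric and positive definite.
\item[(b)] \emph{Collapse.} For each $\alpha>0$ there is a unique $t_C>0$ with $\alpha_*(t_C)=\alpha$. Let $d\to\infty$ and $\frac1{2d}\log n\to\alpha$, with arbitrary means $\mu(0)$. Then
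\begin{align*}
0<t<t_C:&\qquad w_1\to1,&&\TV(p_t^{(n)},P_t)\to1,\\
t>t_C:&\qquad \max_iw_i\to0,&&\TV(p_t^{(n)},P_t)\to0 .
\end{align*}
\item[(c)] \emph{Finite size.} For all $n$, $d$, $\mu(0)$ and $t>0$,
\[
\E\Big|\log\frac1{w_1}-\big(\log n-2d\,\alpha_*(t)\big)_+\Big|\le2\sqrt d+3 .
\]
\end{enumerate}
\end{theorem}

\subsection{Speciation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $P_t(z)\propto e^{-z^\top C^{-1}z/2}\cosh(v^\top z)$, we have
\[
b_t(z)=-Bz+\sigma_W^2\,v\tanh(v^\top z).
\]
The maps $u=v^\top z$ and $z=\sigma_W^2\tanh(u)B^{-1}v$ are inverse bijections between the zeros of $b_t$ and the roots of $u=\kappa\tanh u$. The nonzero roots are the solutions of $\kappa=u\coth u$. This function is even and increases from $1$ to $\infty$ on $u>0$, which gives the count.

If $B$ is symmetric and positive definite, then $b_t=-\nabla V$ for the even and coercive potential $V(z)=\frac12z^\top Bz-\sigma_W^2\log\cosh(v^\top z)$. For $\kappa>1$ and small $\epsilon\neq0$,
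\[
V(\epsilon B^{-1}v)=\tfrac12\epsilon^2(1-\kappa)\,v^\top B^{-1}v+O(\epsilon^4)<V(0).
\]
So the global minima of $V$ are the other two critical points, $\pm z_*$.
\end{proof}

\subsection{The Sum Rule}

This step uses nothing about the model. Under a law $\PP_0$, let $a_1,\dots,a_n\sim\nu$ and $Z\sim P$ be independent. Let $L(a,z)>0$ satisfy $\int L(a,z)\,\nu(da)=1$ for every $z$, and put
\[
L_i=L(a_i,Z),\qquad R=\frac1n\sum_iL_i,\qquad w_i=\frac{L_i}{nR},\qquad
\Delta=\tfrac12\E_0|R-1| .
\]
The \emph{planted} law is $d\PP=L_1\,d\PP_0$, with expectation $\E$. Under it, $a_2,\dots,a_n$ are still independent samples from $\nu$, independent of $(a_1,Z)$.

If $f\ge0$ is symmetric in the $a_i$, averaging over the planted index gives $\E f=\E_0[Rf]$. Since $\E_0R=1$, this and the same averaging give
\begin{equation}\label{eq:sym}
\Delta=\E_0(R-1)_+=\E\Big(1-\frac1R\Big)_+,\qquad
\E w_1=\E_0\Big[\frac1n\sum_iL_iw_i\Big]=\E\sum_iw_i^2 .
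\end{equation}

\begin{lemma}\label{lem:sum}
The ratio $\rho=(L_1+\dots+L_n)/(L_1+n-1)$ satisfies
\begin{equation}\label{eq:sumrule}
\boxed{\ \E\Big[\rho+\frac1\rho-2\Big]=\E w_1-\frac1n\ }.
\end{equation}
Along any sequence of such models, with limits taken under $\PP$:
\begin{enumerate}
\item[(i)] if $L_1/n\to\infty$, then $w_1\to1$ and $\Delta\to1$;
\item[(ii)] if $L_1/n\to0$, then $\max_iw_i\to0$ and $\Delta\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(a_1,Z)$, each of $L_2,\dots,L_n$ has mean $1$, so $\E\rho=1$. By symmetry, $\E[1/R]=n\,\E_0w_1=1$. Since $1/\rho=w_1+\frac{n-1}{nR}$, we get $\E[1/\rho]=\E w_1+1-\frac1n$. Adding the two moments gives \eqref{eq:sumrule}.

(i) The variable $R-L_1/n$ is nonnegative with mean at most $1$, so it is bounded in probability. Hence $w_1=(L_1/n)/R\to1$. Also $R\to\infty$, so $\Delta\to1$ by \eqref{eq:sym}.

(ii) The variable $1/R$ has mean $1$, so it is bounded in probability. Hence $w_1=(L_1/n)/R\to0$, and $\E w_1\to0$ because $w_1\le1$. By \eqref{eq:sym}, $\max_iw_i\to0$. The integrand in \eqref{eq:sumrule} equals $(\rho-1)^2/\rho$, so the sum rule now forces $\rho\to1$. As $R\le\rho\,(1+L_1/n)$, we get $(1-1/R)_+\to0$, and $\Delta\to0$ by bounded convergence.
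\end{proof}

\subsection{Collapse}

It remains to compare the single number $L_1$ with $n$. We do this for any mixture of two Gaussians with a common covariance, so that the result also applies to one mode and to a conditioned modality. In $\R^D$, let
\[
\nu=\pi_1\N(\eta_1,S)+\pi_2\N(\eta_2,S),\qquad S\succeq0,\quad Q\succ0,\quad C=S+Q .
\]
Take $P=\nu*\N(0,Q)$ and $L(a,z)=\N(z;a,Q)/P(z)$. Under $\PP$, the $a_i$ are then independent samples from $\nu$ and $Z\sim\N(a_1,Q)$. The $w_i$ are the posterior weights. Finally $R=p(Z)/P(Z)$ with $p=\frac1n\sum_i\N(a_i,Q)$, so $\Delta=\E\,\TV(p,P)$.

\begin{proposition}\label{prop:gauss}
Let $J=\frac12\log(\det C/\det Q)$. Along any sequence of such models, case (i) of Lemma~\ref{lem:sum} holds if $(\log n-J)/\sqrt D\to-\infty$, and case (ii) holds if $(\log n-J)/\sqrt D\to+\infty$. In every such model,
\begin{equation}\label{eq:finite}
\E\Big|\log\frac1{w_1}-(\log n-J)_+\Big|\le\sqrt{2D}+3 .
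\end{equation}
\end{proposition}

\begin{proof}
Let $k$ be the class of $a_1$ and put $\omega=\N(Z;\eta_k,C)/P(Z)$. Writing out the Gaussian densities,
\[
\log L_1=J+\tfrac12(Z-\eta_k)^\top C^{-1}(Z-\eta_k)-\tfrac12(Z-a_1)^\top Q^{-1}(Z-a_1)+\log\omega .
\]
Each quadratic form is a $\chi^2_D$ variable, with mean $D$ and variance $2D$. We have $\E\omega\le\E[1/\pi_k]\le2$ and $\E[1/\omega\mid k]=\int P=1$. Jensen's inequality gives $\E|\log\omega|\le\log\E[\omega+1/\omega]\le\log3$. Therefore
\begin{equation}\label{eq:L1}
\E|\log L_1-J|\le\sqrt{2D}+\log3,
\end{equation}
and both limit statements follow from Markov's inequality.

For \eqref{eq:finite}, write $\log(1/w_1)=\log\rho+\psi(\log L_1)$, where $\psi(x)=\log(1+(n-1)e^{-x})$. The sum rule gives $\E|\log\rho|\le\log\E[\rho+1/\rho]\le\log3$. The function $\psi$ is $1$-Lipschitz, and $0\le\psi(J)-(\log n-J)_+\le\log2$ because $J\ge0$. With \eqref{eq:L1}, the total error is at most $\sqrt{2D}+\log18<\sqrt{2D}+3$.
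\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Apply Proposition~\ref{prop:gauss} with $a_i=e^{Mt}z_i$, $D=2d$ and $J=2d\,\alpha_*(t)$. This gives (c). It gives (b) once we know that the continuous function $\alpha_*$ decreases strictly from $\infty$ to $0$. Now
\[
\frac{\dett C}{\dett Q}=\dett\big(I+\Sigma_0^{1/2}\,\Gamma^{-1}\Sigma_0^{1/2}\big),\qquad
\Gamma(t)=e^{-Mt}Q(t)e^{-M^\top t}=\sigma_W^2\int_0^te^{-Ms}e^{-M^\top s}\,ds .
\]
The matrix $\Gamma(t)$ increases strictly from $0$ in the positive definite order, so $\alpha_*$ decreases strictly from $\infty$. As $t\to\infty$, $S(t)\to0$ while $Q(t)$ increases, so $\alpha_*\to0$.
\end{proof}

This proves \eqref{eq:main}. The curse of dimensionality is the case $\log n=o(d)$. Since $\alpha_*(t)>0$, Proposition~\ref{prop:gauss} then gives collapse at every fixed time.

\section{Symmetric Coupling}\label{sec:sym}

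We now take
\[
M=\begin{pmatrix}-\beta&g\\ g&-\beta\end{pmatrix}\otimes I_d,\qquad \beta>|g|,\qquad \sigma_x=\sigma_y=\sigma .
\]
The common and difference modes $(X\pm Y)/\sqrt2$ diagonalize $M$, with eigenvalues $\lambda_\pm=-\beta\pm g$. Put
\[
\tau_\pm=-2\lambda_\pm,\qquad s_\pm=\frac{\sigma_W^2}{\tau_\pm},\qquad \delta_\pm=\sigma^2-s_\pm,\qquad
m_\pm^2=\tfrac12\|\mu_x(0)\pm\mu_y(0)\|^2 .
\]
The eigenvalues of $C$ and $Q$ are $c_\pm=s_\pm+\delta_\pm e^{-\tau_\pm t}$ and $q_\pm=s_\pm(1-e^{-\tau_\pm t})$. The per-dimension normalization of $\kappa$ in \cite{AFC} amounts to replacing $\mu(0)$ by $\mu(0)/\sqrt d$. Theorem~\ref{thm:main} allows any mean, so it covers either convention.

We begin with speciation. The eigenvalues of $B$ are $(\lambda_\pm c_\pm+\sigma_W^2)/c_\pm$, and
\[
\lambda_\pm c_\pm+\sigma_W^2=\tfrac12\tau_\pm\big(s_\pm-\delta_\pm e^{-\tau_\pm t}\big).
\]
Hence the potential is confining, in the sense that $B(t)\succ0$ for all $t\ge0$, exactly when $\delta_\pm<s_\pm$ for both signs. This is the stability bound
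\begin{equation}
\sigma^2<\frac{\sigma_W^2}{\beta+|g|}.
\end{equation}
Under this bound $|\delta_\pm|<s_\pm$, and \eqref{eq:kappa} becomes a sum of one signal to noise ratio for each mode:
\begin{equation}
\kappa(t)=\sigma_W^2\sum_\pm\frac{e^{2\lambda_\pm t}m_\pm^2}{c_\pm(\lambda_\pm c_\pm+\sigma_W^2)}
=\sum_\pm\frac{2s_\pm m_\pm^2}{s_\pm^2e^{\tau_\pm t}-\delta_\pm^2e^{-\tau_\pm t}} .
\end{equation}
The last denominators are positive and increase to $\infty$. So a speciation time $t_S>0$ exists exactly when $\kappa(0)>1$, and it is then unique. If only one mode carries signal, the equation $\kappa=1$ reads $y^2-2m_\pm^2y-\delta_\pm^2=0$ with $y=s_\pm e^{\tau_\pm t}$. Therefore
\begin{equation}
t_{S_\pm}=\frac1{\tau_\pm}\log\frac{m_\pm^2+\sqrt{m_\pm^4+\delta_\pm^2}}{s_\pm}.
\end{equation}
(The expression printed in \cite{AFC} takes the other root, which makes the argument of the logarithm negative.) The difference $t_{S_+}-t_{S_-}$ is the synchronization gap for speciation.

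We turn to collapse. We have $c_\pm/q_\pm=1+\chi_\pm$, where
\[
\chi_\pm(t)=\frac{\sigma^2}{\sigma_W^2}\,\frac{\tau_\pm}{e^{\tau_\pm t}-1}.
\]
Writing $n^{2/d}$ for its limit $e^{4\alpha}$, Theorem~\ref{thm:main}(b) gives the collapse equation of \cite{AFC},
\begin{equation}
n^{2/d}=\big(1+\chi_+(t_C)\big)\big(1+\chi_-(t_C)\big).
\end{equation}
For the weights computed from one mode of $N$ training points, apply Proposition~\ref{prop:gauss} with $D=d$ and $J=\frac d2\log(1+\chi_\pm)$. These weights localize at the time when $N^{2/d}=1+\chi_\pm$, namely
\begin{equation}\label{eq:modes}
t_{C_\pm}=\frac1{\tau_\pm}\log\Big(1+\frac{\sigma^2}{\sigma_W^2}\,\frac{\tau_\pm}{N^{2/d}-1}\Big).
\end{equation}
For $c>0$, the function $\tau^{-1}\log(1+c\tau)$ is strictly decreasing in $\tau$, by concavity of the logarithm. Thus $t_{C_+}$ increases with $g$ and $t_{C_-}$ decreases. The synchronization gap $t_{C_+}-t_{C_-}$ vanishes at $g=0$ and grows strictly with $g$.

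The formula in \cite{AFC} has $n^{1/d}$ in place of $N^{2/d}$. It is the case $N=\sqrt n$ of \eqref{eq:modes}, in which each mode keeps the rate $\alpha$ per dimension. For weights formed from all $n$ training points, the correct exponent is $2/d$, and $t_{C_-}<t_{C_+}<t_C$ when $g>0$. The gap is present in both cases.

\section{Anisotropic Coupling}\label{sec:aniso}

We next let $X$ drive $Y$ without feedback. Omitting the factor $I_d$,
\[
M=\begin{pmatrix}-\beta&0\\ g&-\beta\end{pmatrix},\qquad
e^{Mt}=e^{-\beta t}\begin{pmatrix}1&0\\ gt&1\end{pmatrix},\qquad \beta>0 .
\]
Then $\mu(t)=e^{-\beta t}\big(\mu_x(0),\ \mu_y(0)+gt\,\mu_x(0)\big)$, and
\[
Q=\sigma_W^2\int_0^te^{-2\beta s}\begin{pmatrix}1&gs\\ gs&1+g^2s^2\end{pmatrix}ds,\qquad
C=Q+e^{-2\beta t}\begin{pmatrix}\sigma_x^2&gt\sigma_x^2\\ gt\sigma_x^2&\sigma_y^2+g^2t^2\sigma_x^2\end{pmatrix}.
\]
Theorem~\ref{thm:main} applies to these matrices for every $g$.

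For speciation, suppose that $\sigma_x=\sigma_y=\sigma$ and $r=\sigma_W^2/\sigma^2\neq\beta$. Inverting the triangular matrix $B(0)=M+rI$ shows the dependence on the alignment of the means:
\begin{equation}
\kappa(0)=\frac r{\sigma^2}\left[\frac{\|\mu_x(0)\|^2+\|\mu_y(0)\|^2}{r-\beta}-\frac{g\,\mu_x(0)\cdot\mu_y(0)}{(r-\beta)^2}\right].
\end{equation}
The additional fixed points are called stable in \cite{AFC}, but this can fail when $B$ is not symmetric. Take $d=1$, $\sigma_W^2=2$ and $\sigma=\beta=\mu_x(0)=\mu_y(0)=1$, so that $\kappa(0)=4-2g$. As $g\uparrow3/2$ we have $z_*\to0$. The trace of the Jacobian of $b_0$ at $z_*$ is $-2+4\operatorname{sech}^2(v^\top z_*)$, which tends to $2$. So the stability assertion of Theorem~\ref{thm:main}(a) does not extend to this coupling.

The joint collapse time is the unique root of $\alpha_*(t)=\alpha$. It does not depend on the means, and in particular not on the angle between them.

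For conditional collapse, we fix the context $X(t)=x$. We draw $n$ candidates independently from the law of $Z(0)$ given this context, and weight them by the conditional transition density of $Y(t)$. Put
\[
C_{y|x}=C_{22}-\frac{C_{12}^2}{C_{11}},\qquad Q_{y|x}=Q_{22}-\frac{Q_{12}^2}{Q_{11}} .
\]
Write $e^{Mt}Z(0)=(a_x,a_y)$. Gaussian regression gives $Y(t)=\hat a+\xi$, where $\hat a=a_y+\frac{Q_{12}}{Q_{11}}(X(t)-a_x)$ and $\xi\sim\N(0,Q_{y|x}I_d)$ is independent of $Z(0)$, its class and $X(t)$. Given $x$ and the class, $\hat a$ is Gaussian and $Y(t)$ has covariance $C_{y|x}I_d$. So given $x$, the law of $\hat a$ is a mixture of two Gaussians with common covariance $(C_{y|x}-Q_{y|x})I_d$. Proposition~\ref{prop:gauss} applies with $D=d$, along any sequence of contexts and hence uniformly in $x$. With $\alpha_C=\lim\frac1d\log n$, the threshold is
\begin{equation}
\alpha_C=\frac12\log\frac{C_{y|x}(t)}{Q_{y|x}(t)},
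\end{equation}
which is the conditional criterion of \cite{AFC}. The weights localize when $\alpha_C$ is smaller than the right side and spread out when it is larger. The ensemble of candidates is left implicit in \cite{AFC}. If one keeps the original training set and conditions on both $X(t)$ and $Y(t)$, one gets the joint weights and the joint time $t_C$.

\section{Discussion and Outlook}

Collapse is decided by comparing one likelihood ratio, $L_1$, with the number of training points. The sum rule shows that the other $n-1$ terms may be replaced by their mean, at the cost of a factor $\rho$ with $\E|\log\rho|\le\log3$. This is why the distribution of their energies never has to be computed. The coupling enters only through two determinants.

Lemma~\ref{lem:sum} holds for any data distribution and any positive transition density. For time dependent or nonlinear couplings, locating the collapse therefore reduces to proving an analogue of \eqref{eq:L1}. Our results concern exact scores. We make no claim about trained networks, which are the subject of the MNIST experiments in \cite{AFC}.

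\appendix
\section{Derivation of the REM Free Energy from the Sum Rule}\label{app:rem}

The REM calculation of \cite{AFC} uses a point $Z\sim P_t$ independent of the training set, which is our law $\PP_0$. Here we prove its conclusions as well. Fix $t>0$, let $\nu$ be the law of $a_i=e^{Mt}z_i$, and let $\frac1{2d}\log n\to\alpha>0$. For an inverse temperature $\gamma>0$, put
\[
E(a,z)=\tfrac12(z-a)^\top Q^{-1}(z-a),\qquad E_i=E(a_i,Z),\qquad
f_d(\gamma)=\frac1{2d}\log\sum_ie^{-\gamma E_i}.
\]
Let $\chi_1,\chi_2>0$ be the eigenvalues of the $2\times2$ factor of $Q^{-1}S$, and define
\[
\Lambda(\gamma)=-\frac14\sum_{j=1}^2\Big[\log(1+\gamma\chi_j)+\frac{\gamma(1+\chi_j)}{1+\gamma\chi_j}\Big],\qquad
h(\gamma)=\gamma\Lambda'(\gamma)-\Lambda(\gamma).
\]
We have $h(0)=0$, $h'=\gamma\Lambda''>0$ and $h(\infty)=\infty$. So $h(\gamma_c)=\alpha$ has a unique root. Also $\Lambda'(1)=-\frac12$, which gives $h(1)=\alpha_*(t)$. Thus $\gamma_c-1$ has the sign of $t-t_C$.

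\begin{proposition}
Put $u_{\min}=-\Lambda'(\gamma_c)$. Under $\PP_0$,
\[
f_d(\gamma)\to\begin{cases}\alpha+\Lambda(\gamma),&\gamma<\gamma_c,\\ -\gamma\,u_{\min},&\gamma\ge\gamma_c.\end{cases}
\]
If $\|\mu(0)\|^2=O(d)$, the expectations converge too. In particular, the REM at $\gamma=1$ freezes exactly at $t_C$.
\end{proposition}

\begin{proof}
With $H=(S+Q/\gamma)^{-1}$ and $\mu=\mu(t)$, Gaussian convolution gives
\[
F_\gamma(z):=\int e^{-\gamma E(a,z)}\nu(da)=\prod_j(1+\gamma\chi_j)^{-d/2}\cdot\frac12\sum_\pm e^{-\frac12(z\mp\mu)^\top H(z\mp\mu)} .
\]
This function is even, so we may take $Z=\mu+\xi$ with $\xi\sim\N(0,C)$. The second exponent minus the first is $-2\mu^\top H\mu-2\mu^\top H\xi$. It vanishes if $\mu=0$. Otherwise it is at most $(\mu^\top H\xi)^2/(2\mu^\top H\mu)$, whose mean is bounded independently of $d$ and $\mu$. The eigenvalues of $HC$ are $\gamma(1+\chi_j)/(1+\gamma\chi_j)$, each with multiplicity $d$. The law of large numbers for $\xi^\top H\xi$ therefore gives
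\[
\frac1{2d}\log F_\gamma(Z)\to\Lambda(\gamma)\qquad\text{for every }\gamma>0 .
\]

Let $\gamma<\gamma_c$, and use Lemma~\ref{lem:sum} with $L(a,z)=e^{-\gamma E(a,z)}/F_\gamma(z)$. Under the planted law $Z$ still has law $P_t$, and $\E[e^{\theta E_1}\mid Z]=F_{\gamma-\theta}(Z)/F_\gamma(Z)$ for $|\theta|<\gamma$. For $\epsilon>0$ and $0<\theta<\gamma$, Markov's inequality gives
\[
\frac1{2d}\log\PP\Big(\pm\Big(\frac{E_1}{2d}+\Lambda'(\gamma)\Big)>\epsilon\ \Big|\ Z\Big)
\le\Lambda(\gamma\mp\theta)-\Lambda(\gamma)\pm\theta\Lambda'(\gamma)-\theta\epsilon+o_\PP(1).
\]
The limit of the right side is negative for small $\theta$, so $E_1/(2d)\to-\Lambda'(\gamma)$. Hence $\frac1{2d}\log L_1\to h(\gamma)<\alpha$. Case (ii) of the lemma gives $R\to1$ under $\PP_0$. Since $\sum_ie^{-\gamma E_i}=nRF_\gamma(Z)$, we get $f_d(\gamma)\to\alpha+\Lambda(\gamma)$.

Now let $0<\gamma_1<\gamma_2<\gamma_c\le\gamma$. Convexity of $f_d$ and monotonicity of $\ell^p$ norms give
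\[
f_d(\gamma_2)+(\gamma-\gamma_2)\frac{f_d(\gamma_2)-f_d(\gamma_1)}{\gamma_2-\gamma_1}
\le f_d(\gamma)\le\frac\gamma{\gamma_2}f_d(\gamma_2).
\]
Let $d\to\infty$ and then $\gamma_1,\gamma_2\uparrow\gamma_c$. Since $\alpha+\Lambda(\gamma_c)=\gamma_c\Lambda'(\gamma_c)$, both bounds tend to $\gamma\Lambda'(\gamma_c)$.

Finally, $-\gamma E_1\le2d\,f_d(\gamma)\le\log n$. If $\|\mu(0)\|^2=O(d)$, this bounds $f_d(\gamma)$ in $L^2(\PP_0)$, so the expectations converge.
\end{proof}

\end{document}
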